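# Linear Convergence on Reproducing Kernel Banach Spaces Forces Hilbert Geometry up to an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In a reproducing kernel Hilbert space, minimal norm interpolation can be solved at a linear rate that depends only on the conditioning of the data. For reproducing kernel Banach spaces (RKBS), Kumar, Belkin and Pandit obtained linear rates for mirror descent on spaces isomorphic to a Hilbert space, and suggested that this restriction is unavoidable. This paper determines how far from Hilbert space a linear rate can survive, for arbitrary deterministic algorithms that access the data through function evaluations and kernel expansions.

We prove that a linear rate forces every $n$-dimensional subspace of the dual to lie within Banach–Mazur distance $2^{O(\log^* n)}$ of Euclidean space, where $\log^*$ is the iterated logarithm. The order of the exponent is sharp: we construct an RKBS whose distances grow like $2^{\Theta(\log^* n)}$, on which a fully corrective mirror descent has the iteration complexity of conjugate gradients. For vector-valued spaces the gap closes, and a linear rate exists exactly when the squared norm is smooth and strongly convex. For $p$-norms with $p\neq2$, every such algorithm needs $\Omega(\varepsilon^{-|1/2-1/p|})$ iterations on data of bounded condition number.

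## 1 Introduction

A supervised learner receives samples $(x_1,y_1),\dots,(x_n,y_n)$ and selects a predictor from a normed function space $\mathcal B$. When many predictors fit the samples, the norm decides between them:
$$\min_{f\in\mathcal B}\ \|f\|\quad\text{subject to}\quad f(x_i)=y_i,\qquad i=1,\dots,n. \tag{1}$$
In a reproducing kernel Hilbert space, (1) is a linear system. Conjugate gradients reach accuracy $\varepsilon$ in $O(\kappa\log(\kappa/\varepsilon))$ iterations, where $\kappa^2$ is the condition number of the Gram matrix. Neither $n$ nor the dimension of the space enters this bound. Reproducing kernel Banach spaces (Zhang et al., 2009) offer many more norms and still admit representer theorems. The computational price of this freedom is less well understood.

Kumar et al. (2024) proposed a mirror descent algorithm (MDA) for these spaces. With the square loss, the mirror map $\frac12\|\cdot\|^2$ and a zero start, its dual iterates stay in the span of the kernel sections, so an interpolating limit solves (1). Their linear rate requires a mirror map that is both smooth and strongly convex. They show that such a map exists only if $\mathcal B$ is *Hilbertizable*, that is, isomorphic to a Hilbert space, and they expect linear rates to fail elsewhere. This evidence concerns one method of proof, and it leaves the underlying question open: *how close to Hilbert space must $\mathcal B$ be if some kernel algorithm solves (1) at a linear rate?*

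Two choices make the question meaningful. First, the rate must be uniform in $n$, since $n$ iterations can reveal the whole problem. Second, the output must have nearly minimal norm, since steepest descent already decreases the square loss geometrically in every Banach space.

Let $d_n(\mathcal B)$ be the largest Banach–Mazur distance from Euclidean space of a subspace of $\mathcal B^*$ of dimension at most $n$. The space is Hilbertizable exactly when this sequence is bounded. Our contributions are as follows.

1. **Necessity of nearly Hilbertian geometry.** The main result (Theorem 4) makes no assumption on the norm or on the form of the updates.

   **Informal Theorem 1:** *If a deterministic kernel algorithm solves minimal norm interpolation on $\mathcal B$ at a linear rate, then $d_n(\mathcal B)\le 2^{O(\log^*n)}$.*

   In particular, no equivalent norm on $\ell_p$ or $L_p$, $p\ne2$, has a linear rate. For the $p$-norm itself we obtain a polynomial lower bound (Corollary 6).

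2. **A matching example.** Hilbertizability itself is not necessary (Theorem 11).

   **Informal Theorem 2:** *There is an RKBS with $d_n(\mathcal B)\ge2^{\Omega(\log^*n)}$ on which a fully corrective MDA needs only $O(\kappa\log(\kappa/\varepsilon))$ iterations.*

3. **An exact criterion for vector-valued learning.** The space $\ell_2(\mathcal B)$ has a linear rate if and only if the squared norm of $\mathcal B$ is smooth and strongly convex (Theorem 10). In this setting the assumption of Kumar et al. is necessary for every deterministic algorithm.

### 1.1 Related Work

**Mirror descent and RKBS.** After Kumar et al. (2024), learning by mirror descent in Banach spaces was studied by Schölpple et al. (2026) and Bai et al. (2026). Kur and Bizeul (2026) relate the statistical error of minimal norm interpolation to Banach space geometry. The algorithm we use is sequential subspace optimization (Schöpfer and Schuster, 2009). The orthogonality argument in its analysis goes back to the conjugate gradient methods of Nemirovski and Yudin (1983).

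**Lower bounds.** Black-box lower bounds in non-Euclidean geometry, such as those of Guzmán and Nemirovski (2015), let the adversary design the objective; see Bullins et al. (2026) for recent progress in that model. Here the objective is a known norm and only a linear operator is hidden. Nemirovski (1992) treated this model in Hilbert space, and we borrow his device of a chain of hidden orthogonal directions. Berg Thomsen and Doikov (2024) treat quadratics regularized by a power of the Euclidean norm, the closest precedent for Corollary 6. The new difficulty in Theorem 5 is that the norm is arbitrary, and only its average curvature at one scale is known. High-accuracy methods for $\ell_p$ regression (Adil et al., 2019) use linear system solves and dimension-dependent iteration counts, so they are consistent with our bounds.

**Near characterizations of Hilbert space.** The closest result in spirit is due to Johnson and Naor (2010). They proved that the Johnson–Lindenstrauss lemma forces Euclidean distortion $2^{2^{O(\log^*n)}}$, and gave a non-Hilbertizable example with inverse Ackermann growth. We follow their overall plan of a recursion in the dimension followed by Kwapień's theorem. Our hypothesis, the source of the recursion and the example are different.

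### 1.2 Roadmap

Section 2 collects the geometric facts and defines the model of computation. Section 3 proves the lower bounds and a conditional linear rate. Section 4 constructs the example. Two auxiliary lemmas are proved in Appendix A.

## 2 Preliminaries

*Notations:* All spaces are real. The Euclidean norm is $|\cdot|$, and $\langle\cdot,\cdot\rangle$ denotes duality pairings and Euclidean inner products. Logarithms are natural, and $\log^*n$ is the number of logarithms needed to bring $n$ to a value at most $1$. The vector $\gamma$ is standard Gaussian, while $G$ has law $N(0,I/m)$ on $\mathbb R^m$. A space is *finitely representable* in $Y$ if its finite-dimensional subspaces embed in $Y$ with distortion arbitrarily close to $1$.

### 2.1 Basic Definitions from Banach Space Geometry

The second difference of a squared norm is
$$\Delta(g,h)=\|g+h\|^2+\|g-h\|^2-2\|g\|^2 .$$
The functional $\frac12\|\cdot\|^2$ is *$\mu$-strongly convex* if $\Delta(g,h)\ge2\mu\|h\|^2$ for all $g,h$. It is *smooth* if $\Delta(g,h)\le C\|h\|^2$ for some $C$. Each property holds for a space exactly when the other holds for its dual. For $1<p\le2$, the space $\ell_p$ has $\mu=p-1$ (Ball et al., 1994).

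For $u:\ell_2^n\to Z$, put $\ell(u)=(\mathbb E\|u\gamma\|^2)^{1/2}$. We have $\|u\|\le\ell(u)$, and both quantities are monotone in the covariance of $u\gamma$. The Gaussian cotype 2 constant $c_2(Z)$ is the least constant such that $\sum_i\|ue_i\|^2\le c_2(Z)^2\ell(u)^2$ for all $u$.

Let $\mathcal Z$ consist of the finite-dimensional subspaces of $\mathcal B^*$ and their duals. Suppose that $\ell_1$ is not finitely representable in $\mathcal B^*$. By Maurey and Pisier (1976) and Pisier (1982), there are $q\in[2,\infty)$ and $L\ge1$ such that the following hold for every $Z\in\mathcal Z$ and $u:\ell_2^n\to Z$.

- **(F1)** *Cotype.* Every orthonormal system $(e_i)$ satisfies $(\sum_i\|ue_i\|^q)^{1/q}\le L\,\ell(u)$.
- **(F2)** *K-convexity.* If $\ell(u)=1$, there is $v:\ell_2^n\to Z^*$ with $\ell(v)\le L$ and $\operatorname{tr}(v^*u)=1$.

By (F2), the Gaussian type 2 constant of $Z$ is at most $Lc_2(Z^*)$. The theorem of Kwapień (1972) then bounds the Banach–Mazur distance:
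$$d(Z,\ell_2^{\dim Z})\le L\,c_2(Z)\,c_2(Z^*). \tag{2}$$
Choose orthonormal vectors successively so as to maximize $\|ue_i\|$. Then (F1) gives, for each $k\geq 1$, an orthogonal projection $P$ with
$$\operatorname{rank}P\le k,\qquad \|u(I-P)\|\le Lk^{-1/q}\ell(u). \tag{3}$$

### 2.2 Problem Setup and the Algorithm

In an RKBS the constraints of (1) read $\langle f,k_i\rangle=y_i$, where $k_i=K(x_i,\cdot)\in\mathcal B^*$. Hilbertizability does not depend on the kernel, so we allow arbitrary $k_i\in\mathcal B^*$. Equivalently, we regard $\mathcal B$ as an RKBS on the input space $\mathcal B^*$. Write
$$Af=(\langle f,k_i\rangle)_{i\le n},\qquad A^*c=\sum_ic_ik_i,\qquad \kappa(A)=\frac{\max_{|c|=1}\|A^*c\|}{\min_{|c|=1}\|A^*c\|}.$$
For $\kappa(A)<\infty$ and $y\ne0$, the optimal value is
$$\mathsf v=\inf\{\|f\|:Af=y\}=\max\{\langle y,c\rangle:\|A^*c\|\le1\}.$$
An *$\varepsilon$-solution* is an $f$ with $\|f\|\le(1+\varepsilon)\mathsf v$ and $|Af-y|\le\varepsilon|y|$. As a function of $y$, the value $\mathsf v$ is a norm of Euclidean distortion $\kappa(A)$. Hence every $\varepsilon$-solution satisfies
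$$(1-\kappa(A)\varepsilon)\,\mathsf v\le\|f\|\le(1+\varepsilon)\,\mathsf v. \tag{4}$$

A *kernel algorithm* is a deterministic procedure that knows $\mathcal B,n,y,\varepsilon$ and a bound $\kappa\ge\kappa(A)$. In each *round* it submits $f\in\mathcal B$ and $c\in\mathbb R^n$, and receives $Af$ and $A^*c$. All other computation is free, including any mirror map. A step of the MDA takes two rounds.

**Definition 1 (Linear rate).** Let $N_{\mathcal B}(\varepsilon,\kappa)$ be the least number of rounds in which a kernel algorithm returns an $\varepsilon$-solution of every instance with $\kappa(A)\le\kappa$, for all $n$. We say that $\mathcal B$ *has a linear rate* if for every $\kappa$ there is $C(\kappa)$ such that $N_{\mathcal B}(\varepsilon,\kappa)\le C(\kappa)\log(1/\varepsilon)$ for all $\varepsilon\le1/2$.

For the upper bounds, assume that $\mathcal B$ is reflexive and that $\Phi^*=\frac12\|\cdot\|_{\mathcal B^*}^2$ is Gâteaux differentiable. The MDA is gradient descent on $\psi(c)=\Phi^*(A^*c)-\langle y,c\rangle$. Its *fully corrective* version starts from $c_0=0$ and iterates
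$$f_t=\nabla\Phi^*(A^*c_t),\qquad r_t=Af_t-y,\qquad c_{t+1}=\operatorname*{arg\,min}_{c\in\operatorname{span}(r_0,\dots,r_t)}\psi(c). \tag{5}$$
An iteration again takes two rounds, one for $Af_t$ and one for $A^*r_t$.

### 2.3 Radial Extensions

Our hard instances couple flat directions of a norm with Euclidean directions. The following notion supplies the latter.

**Definition 2 (Radial extension).** A *radial extension* of a finite-dimensional normed space $Z$ is a norm $\Psi$ on $Z\times\mathbb R$ such that
$$\Psi(z,-r)=\Psi(z,r),\qquad\Psi(z,0)=\|z\|,\qquad\Psi(0,1)=1.$$
Let $Z[D]$ be $Z\times\mathbb R^D$ with the norm $\Psi(z,|d|)$. The extension *occurs in $\mathcal B$* if one of the following holds:

- (i) $Z[D]$ is finitely representable in $\mathcal B^*$ for every $D$;
- (ii) $Z[D]^*$ is finitely representable in $\mathcal B^*$ for every $D$.

By convexity, $\Psi(z,r)$ is nondecreasing in $|r|$ and $\max(\|z\|,|r|)\le\Psi(z,r)\le\|z\|+|r|$. The dual norm $\Psi^*$ is a radial extension of $Z^*$, and $Z[D]^*=Z^*[D]$.

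**Lemma 3.** *If $\mathcal B$ is infinite-dimensional, every $Z\in\mathcal Z$ has a radial extension that occurs in $\mathcal B$.*

This is a standard consequence of Dvoretzky's theorem; see Appendix A.1.

## 3 Theoretical Results: Linear Rates and the Geometry of the Space

**Theorem 4 (Main theorem).** *If a Banach space $\mathcal B$ has a linear rate, there is a constant $C$ such that*
$$d_n(\mathcal B)\le 2^{C\log^*n}\qquad\text{for all }n.$$

We first show that a norm which is flat at scale $\rho$ in $\operatorname{polylog}(1/\rho)$ directions slows down every algorithm. A linear rate therefore forces curvature along Gaussian vectors of polylogarithmic rank. This reduces the geometry in dimension $n$ to that in dimension $\operatorname{polylog}n$.

### 3.1 Non-existence of fast algorithms near a flat point

**Theorem 5 (Lower bound).** *For every $M\ge1$ there are constants $\kappa_M,C_M\geq1$ with the following property. Let $\Psi$ be a radial extension of $Z$ that occurs in $\mathcal B$, and let $z_0\in Z$ satisfy $\|z_0\|\le1/8$. Let $U:\ell_2^m\to Z$ and $U^\dagger:Z\to\ell_2^m$ have norms at most $M$, with $U^\dagger U=I$. Suppose that $\Lambda\ge16$, $0<\rho\le1/C_M$ and an integer $T\ge1$ satisfy $m\ge C_M\Lambda T^3\log(\Lambda/\rho)$ and*
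$$\mathbb E\,\Psi(z_0+\rho UG,1)-\Psi(z_0,1)\le\frac{\rho^2}{64\Lambda}. \tag{6}$$
*Then*
$$N_{\mathcal B}(\varepsilon,\kappa_M)>T\qquad\text{for}\qquad\varepsilon=\frac{\rho^2}{C_M\Lambda}\,e^{-2T/\sqrt\Lambda}.$$

**Proof.** Here $C$ denotes constants that depend only on $M$, and $C_M$ is chosen last.

*Step 1: reduction to a nearly Euclidean space.* In case (i), restrict $\Psi$ by replacing $Z$ with the span of $z_0$ and the range of $U$.

In case (ii), let $(\varphi_0,\lambda_0)$ be a norming functional of $(z_0,1)$. Let $F\subset Z^*$ be spanned by $\varphi_0$ and the range of $(U^\dagger)^*$. Replace $Z$ by $Z/F^\perp$ and $\Psi$ by the quotient norm. The map $U^\dagger$ factors through this quotient. The norm $\Psi$ can only decrease, and its value at $(z_0,1)$ is unchanged.

In both cases all hypotheses persist, and now $k=\dim Z\le m+1$. Identify $Z$ with $\mathbb R^k$ so that $U$ is the inclusion of $\mathbb R^m$ and the extra basis vector, if any, is a unit vector of $\ker U^\dagger$. Then $|z|/(3M^2)\le\|z\|\le2M|z|$.

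*Step 2: a problem with a hidden matrix.* Consider $R:\mathbb R^k\to\mathbb R^{2T+1}$ and $w=(w',w'')\in\mathbb R^k\times\mathbb R$ with
$$\|R\|\le220,\qquad|w|\le C,\qquad w''\ge\tfrac12. \tag{7}$$
Define
$$\operatorname{val}(R,w)=\max\Big\{\langle w',u\rangle+w''\tau:\ \Psi\big(u,\sqrt{\tau^2+|Ru|^2}\big)\le1\Big\}.$$
By Step 1, this is a $C$-Lipschitz function of $(R,w)$ on the set (7).

Put $D=2T+2$. Fix an embedding $\iota$ into $\mathcal B^*$ of $Z[D]$ in case (i), or of $Z[D]^*$ in case (ii), as close to an isometry as we wish. We associate an interpolation problem with $(R,w)$.

- In case (i), let $A^*(u,\tau)=\iota(u,\tau,Ru)$ and $y=w$. The optimal value is $\operatorname{val}(R,w)$, up to the distortion of $\iota$.
- In case (ii), write $\iota^*f=(u,\tau,d)\in Z[D]$. Let $Af=(d-Ru,\ \langle w',u\rangle+w''\tau)$ and $y=(0,1)$. The optimal value is $1/\operatorname{val}(R,w)$, up to the distortion of $\iota$.

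In case (ii) we have $A^*(d,\alpha)=\iota(\alpha w'-R^\top d,\ \alpha w'',\ d)$. Thus (7) gives $\kappa(A)\le\kappa_M$ in both cases. Once $w$ is known, a round can be answered from one product $Ru$ and one product $R^\top d$. We will construct two matrices that give the same answers for $T$ rounds and have different values.

*Step 3: candidate solutions.* Let $q_0$ be a subgradient at $0$ of $c\mapsto\Psi(z_0+c,1)$ on $\mathbb R^m$, and set
$$a(c)=\Psi(z_0+c,1)-\Psi(z_0,1)-\langle q_0,c\rangle\ge0 .$$
Let $\hat a(\xi)=\min_c\{a(c)+|\xi-c|^2/(2\Lambda)\}$, and let $J(\xi)$ be the minimizer. We have $0\le\hat a\le a$ and $J(0)=0$. The maps $J$ and $I-J$ are monotone and $1$-Lipschitz, and
$$\nabla\hat a(\xi)=(\xi-J(\xi))/\Lambda\in\partial a(J(\xi))$$
(Moreau, 1965).

Put $\theta=\Lambda^{-1/4}\le1/2$ and $s_t=\frac\rho2(1-\theta^2)^{t/2}$. Take independent copies $G_0,\dots,G_{T+1}$ of $G$, and define
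$$\xi_t=\sum_{j<t}\theta s_jG_j,\qquad\xi=\xi_{T+1}+s_{T+1}G_{T+1}.$$
Then $\xi-\xi_t$ has the law of $s_tG$ and is independent of $\mathcal F_t=\sigma(G_j:j<t)$. We claim that with probability at least $1/2$, for all $0\le t\le T$,
$$|G_t|\le2,\qquad|\xi-\xi_t|\le2s_t,\qquad\langle G_t,J(\xi)-J(\xi_t)\rangle\ge\theta s_t/2. \tag{8}$$

Let $\delta=\frac1m\operatorname{div}(I-J)(\xi)\in[0,1]$. Gaussian integration by parts, convexity and (6) give
$$s_0^2\,\mathbb E\delta=\Lambda\,\mathbb E\langle\xi,\nabla\hat a(\xi)\rangle\le\Lambda\,\mathbb E[\hat a(2\xi)-\hat a(\xi)]\le\Lambda\,\mathbb Ea(\rho G)\le s_0^2/16 .$$
By Doob's inequality, with probability at least $3/4$ the martingale $\delta_t=\mathbb E[\delta\mid\mathcal F_t]$ never exceeds $1/4$.

Condition on $\mathcal F_t$ and write $\xi-\xi_t=\theta s_tG_t+s_{t+1}G'$, where $G'$ is an independent copy of $G$. By integration by parts, the inner product in (8) has mean $\theta s_t(1-\delta_t)$. Its squared gradient in $(G_t,G')$ has mean at most
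$$2s_t^2+2\theta^2s_t^2+s_{t+1}^2\le4s_t^2.$$
The Gaussian Poincaré inequality bounds its variance by $4s_t^2/m$. It therefore deviates from its mean by more than $\theta s_t/4$ with probability at most $64/(\theta^2m)$. Also $\mathbb P(|G|>2)\le1/m$. A union bound over $t$ proves the claim.

Call an outcome satisfying (8) a *candidate*. For a candidate, put $z=z_0+J(\xi)$, so that $\|z\|\le1/8+M\rho\le1/4$. The vector $q_0+\nabla\hat a(\xi)$ is a subgradient of $c\mapsto\Psi(z_0+c,1)$ at $J(\xi)$. Extend it to $(\varphi,\lambda)\in\partial\Psi(z,1)$, choosing the extension of least Euclidean norm to ensure measurability. Then $(\varphi,\lambda)$ is a norming functional of $(z,1)$, and
$$|\varphi|\le2M,\qquad\tfrac34\le\Psi(z,1)-\Psi(z,0)\le\lambda\le1. \tag{9}$$

*Step 4: an instance solved by a given candidate.* Given query vectors $u_1,\dots,u_T\in\mathbb R^k$, set
$$V_0=(\mathbb R^m)^\perp+\operatorname{span}(z_0,q_0),\qquad V_t=V_{t-1}+\operatorname{span}(\xi_t,J(\xi_t),u_t).$$
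Let $P_t$ be the orthogonal projection onto $V_t^\perp$, and let $h_t=P_tG_t$. We have $\dim V_t\le3t+3$. For $t\geq1$, the space $V_t$ contains $G_{t-1}$ and hence $h_{t-1}$. Step 5 will ensure that
$$|G_t-h_t|\le\theta/8. \tag{10}$$
From (8), (10) and the Lipschitz bounds on $J$ and $I-J$, we obtain
$$|P_tz|\le2s_t,\qquad|P_t\varphi|\le2s_t/\Lambda,\qquad\langle h_t,z\rangle=\langle h_t,J(\xi)-J(\xi_t)\rangle\ge\theta s_t/4 .$$

For $0\le t\le T$, put $\Gamma_t=s_t^2/\Lambda$ and
$$p_t=-P_t\varphi/\lambda+\pi_th_t,$$
where the scalar $\pi_t$ is determined by $\langle p_t,z\rangle=\Gamma_t$. The preceding bounds give
$$|\pi_t|\le\frac{26s_t}{\theta\Lambda},\qquad|p_t|\le\frac{55s_t}{\theta\Lambda}.$$
Set $\Gamma_{T+1}=0$ and $p_{T+1}=0$. For $1\le t\le T+1$, define
$$\nu_t=\sqrt{\Gamma_{t-1}-\Gamma_t},\qquad\beta_t=(p_{t-1}-p_t)/\nu_t .$$
Since $\nu_t\ge\theta s_{t-1}/\sqrt\Lambda$ and $\theta^2\sqrt\Lambda=1$, we have
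$$|\beta_t|\le110,\qquad\beta_t\perp V_{t-1},\qquad\beta_t\in V_t+\mathbb Rh_t\ \text{ for }t\le T. \tag{11}$$

Given orthonormal vectors $e_1,\dots,e_{T+1}\in\mathbb R^{2T+1}$, put $\zeta=\sqrt{1-\Gamma_0}$ and
$$R=\sum_{t=1}^{T+1}e_t\beta_t^\top,\qquad R'=\sum_{t=1}^{T}e_t\beta_t^\top,\qquad w=(\varphi+\lambda p_0,\ \lambda\zeta).$$
By (11), the vectors $\beta_t$ and $\beta_{t'}$ are orthogonal when $|t-t'|\ge2$. Hence both $(R,w)$ and $(R',w)$ satisfy (7). Note also that $w\in(V_0+\mathbb Rh_0)\times\mathbb R$.

Since $\langle\beta_t,z\rangle=\nu_t$, telescoping gives
$$R^\top Rz=p_0,\qquad\zeta^2+|Rz|^2=1,\qquad\zeta^2+|R'z|^2=1-\Gamma_T .$$
Consequently, for every $(u,\tau)$,
$$\langle w,(u,\tau)\rangle=\langle\varphi,u\rangle+\lambda\big(\zeta\tau+\langle Rz,Ru\rangle\big)\le\Psi\big(u,\sqrt{\tau^2+|Ru|^2}\big),$$
with equality at $(z,\zeta)$. By convexity and (9),
$$\Psi\big(z,\sqrt{1-\Gamma_T}\big)\le\Psi(z,1)-\tfrac38\Gamma_T.$$
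As $\Psi(z,1)\le5/4$, we conclude that
$$\operatorname{val}(R,w)=1,\qquad\operatorname{val}(R',w)\ge1+\Gamma_T/4. \tag{12}$$

*Step 5: the adversary.* Let $\eta=\Gamma_T/(CT)$ with $C$ large. The adversary proceeds through stages $t=0,\dots,T$. Before stage $t$ it has fixed $G_0,\dots,G_{t-1}$. It keeps a set of surviving candidates, measured by the Gaussian law of the remaining variables. Initially all candidates survive.

At stage $t\ge1$, the algorithm asks for the products with $u_t$ and $d_t$, which determines $V_t$. Stage $0$ has no query. In each stage the adversary does three things.

1. It discards the survivors that violate (10).
2. By Fubini's theorem, it fixes a value of $G_t$ whose section has at least the measure of the remaining set.
3. It partitions the survivors according to the value of $\beta_t$, or of $w$ if $t=0$, using cells of diameter at most $\eta$. It keeps a heaviest cell and records the value $\hat\beta_t$, or $\hat w$, of one member.

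The vector in item 3 does not depend on later queries. It lies in a ball of radius $C$ in a space of dimension at most $3T+4$ that is common to all survivors. So $S=(C/\eta)^{3T+4}$ cells suffice.

The variable $m|G_t-h_t|^2$ is chi-squared with at most $3T+3$ degrees of freedom. Item 1 therefore discards measure at most $2^{2T+2}e^{-m\theta^2/256}$. Since $\log(1/\eta)\le CT\log(\Lambda/\rho)$, the assumption on $m$ makes this at most $\frac14(2S)^{-T}$. By induction, the survivors before stage $t$ have measure at least $\frac12(2S)^{-t}$. In particular, some candidate survives all stages.

The adversary announces $\hat w$ after stage $0$. At stage $t\ge1$ it chooses a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1},d_1,\dots,d_t$. It answers the two queries with
$$\sum_{j\le t}\langle\hat\beta_j,u_t\rangle e_j\qquad\text{and}\qquad\sum_{j\le t}\langle e_j,d_t\rangle\hat\beta_j .$$
At the end it picks one survivor and lets $\hat\beta_{T+1}$ be that survivor's $\beta_{T+1}$. It chooses a unit vector $e_{T+1}$ orthogonal to all previous $e_t$ and $d_t$.

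Form $\hat R$ and $\hat R'$ from the vectors $\hat\beta_t$ as in Step 4. These vectors satisfy (11), so (7) holds. For $j>t$ we have $\hat\beta_j\perp u_t$ and $e_j\perp d_t$. Both matrices are therefore consistent with every answer.

The two matrices are within $T\eta$ of the final survivor's $R$ and $R'$, and $|\hat w-w|\le\eta$. By (12) and Step 2, the optimal values of the two interpolation problems differ by a factor of at least $1+\Gamma_T/20$. The algorithm returns the same $f$ for both. By (4), it fails on one of them if $\varepsilon\le\Gamma_T/C$. Finally,
$$\Gamma_T=\frac{\rho^2(1-\theta^2)^T}{4\Lambda}\ge\frac{\rho^2}{4\Lambda}e^{-2T/\sqrt\Lambda}.\qquad\blacksquare$$

**Corollary 6 ($p$-norms).** *Suppose that $\ell_s$ is finitely representable in $\mathcal B^*$, where $1\le s<\infty$ and $s\ne2$. Let $s'$ be the conjugate exponent. For every finite $r$ with $2<r\le\max(s,s')$, and all small $\varepsilon$,*
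$$N_{\mathcal B}(\varepsilon,\kappa_1)\ge c_r\,\varepsilon^{-(1/2-1/r)}.$$
*In particular, $N_{\ell_p}(\varepsilon,\kappa_1)=\Omega(\varepsilon^{-|1/2-1/p|})$ for $1<p<\infty$, $p\ne2$.*

**Proof.** The space $\ell_2^m\oplus_s\ell_2^D$ embeds isometrically in $L_s$, so it is finitely representable in $\mathcal B^*$. Hence the radial extension of $\ell_2^m$ given by the $\ell_{\max(s,s')}$-sum occurs in $\mathcal B$. It satisfies $\Psi(z,1)-1\le|z|^r$.

Take $z_0=0$, $U=I$, and $m$ so large that $\mathbb E|G|^r\le2$. Then (6) holds with $\Lambda=\rho^{2-r}/128$. Apply Theorem 5 with $T=\lfloor\sqrt\Lambda\rfloor$, enlarging $m$ as needed. For small $\rho$, accuracy of order $\rho^r$ requires at least $c_r\rho^{1-r/2}$ rounds. $\blacksquare$

### 3.2 From a linear rate to nearly Euclidean subspaces

Assume in this subsection that $\mathcal B$ has a linear rate. We may assume that it is infinite-dimensional. By Corollary 6, $\ell_1$ is not finitely representable in $\mathcal B^*$, so (F1) and (F2) hold. Constants may now depend on $\mathcal B$.

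The next lemma adapts the construction of complemented Euclidean sections by Figiel and Tomczak-Jaegermann (1979). It is proved in Appendix A.2.

**Lemma 7.** *The following holds for all sufficiently large $m$. Let $Z\in\mathcal Z$, and let $u:\ell_2^n\to Z$ satisfy $\ell(u)=1$ and $\|u\|\le m^{-q}$. Let $a:Z\to\mathbb R$ be convex and $1$-Lipschitz with $a(0)=0$, and let $\rho>0$. There are $U:\ell_2^m\to Z$ and $U^\dagger:Z\to\ell_2^m$ of norm at most $80L^2$ such that $U^\dagger U=I$ and*
$$\mathbb E\,a(\tfrac\rho2UG)\le10\big(\mathbb E\,a(\rho u\gamma)+\rho e^{-m/4}\big).$$

**Proposition 8 (Curvature along Gaussian vectors).** *There are $\alpha>0$ and $\rho_0\in(0,1/16]$ with the following property. Let $\Psi$ be a radial extension of $Z\in\mathcal Z$ that occurs in $\mathcal B$, and let $\|z_0\|\le1/8$. If $u:\ell_2^n\to Z$ satisfies*
$$0<\rho:=\ell(u)\le\rho_0,\qquad\|u\|\le\rho\,(\log(1/\rho))^{-6q},$$
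*then $\mathbb E\,\Psi(z_0+u\gamma,1)-\Psi(z_0,1)\ge\alpha\rho^2$.*

**Proof.** Let $M=80L^2$, and let $C_0\ge1$ be the constant of Definition 1 for $\kappa_M$. Put
$$\Lambda=16C_0^2,\qquad T=\lceil6C_0\log(1/\rho)\rceil,\qquad m=\lceil\log^5(1/\rho)\rceil .$$
For small $\rho_0$, Lemma 7 applies to $u/\rho$ and $a(z)=\Psi(z_0+z,1)-\Psi(z_0,1)$. The resulting maps satisfy all hypotheses of Theorem 5 at scale $\rho/2$, except possibly (6). The corresponding accuracy $\varepsilon$ satisfies
$$N_{\mathcal B}(\varepsilon,\kappa_M)\le C_0\log(1/\varepsilon)=C_0\log(4C_M\Lambda/\rho^2)+T/2\le T.$$
So (6) must fail, and
$$10\big(\mathbb Ea(u\gamma)+\rho e^{-m/4}\big)>\frac{\rho^2}{256\Lambda}.$$
Since $\rho e^{-m/4}=o(\rho^2)$, the claim follows with $\alpha=1/(3000\Lambda)$. $\blacksquare$

**Proof of Theorem 4.** Let $\omega(n)$ be the supremum of $c_2(E)$ over subspaces $E$, of dimension at most $n$, of members of $\mathcal Z$. By John's theorem, $1\le\omega(n)\le\sqrt n$. We prove that there are constants $C,b$ such that
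$$\omega(n)\le C\,\omega\big(\lceil\log^bn\rceil\big)\qquad\text{for all large }n. \tag{13}$$
Two applications of $n\mapsto\lceil\log^bn\rceil$ take a large $n$ below $\log n$. Thus (13) gives $\omega(n)\le2^{O(\log^*n)}$. The theorem follows because $d_n(\mathcal B)\le L\omega(n)^2$ by (2).

Let $u$ map a Euclidean space into an $n$-dimensional subspace of $Z\in\mathcal Z$, normalized so that $\ell(u)=\rho_0$. We must bound $\sum_i\|z_i\|^2$, where $z_i=ue_i$. Put $s=\lceil(\log n)^{13q^2}\rceil$ and $k=\lceil s^{q/2}\rceil$.

*Step 1: normalizing the vectors.* Choose $P$ by (3). The vectors $uPe_i$ span at most $k$ dimensions, so $\sum_i\|uPe_i\|^2\le\omega(k)^2\rho_0^2$. By the triangle inequality it remains to treat $u(I-P)$. We may therefore assume that
$$\ell(u)\le\rho_0,\qquad\|u\|^2\le L^2/s. \tag{14}$$
By Carathéodory's theorem for cones, we can replace the $z_i$ by at most $n^2$ rescaled ones with the same values of $\sum z_i\otimes z_i$ and $\sum\|z_i\|^2$. Next replace each $z_i$ by $\lfloor n^2\|z_i\|^2\rfloor$ copies of $z_i/(n\|z_i\|)$. This preserves (14) and lowers $\sum\|z_i\|^2$ by at most $1$. Now every $z_i$ has norm $1/n$.

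*Step 2: extracting blocks.* For an index set $I$, let $u_I$ be the restriction of $u$ to those coordinates. We claim that every set of $n'\ge n^2$ indices contains a set $I$ with $s/2\le|I|\le2s$ such that $u_I$ satisfies the hypotheses of Proposition 8.

Include each index in $I$ independently with probability $s/n'$. We have
$$\|u_I\|^2=\sup_{\|\varphi\|\le1}\sum_{i\in I}\langle z_i,\varphi\rangle^2,$$
and $t\mapsto t^2$ is $(2/n)$-Lipschitz on $[-1/n,1/n]$. Symmetrization, the contraction principle and the comparison of Rademacher with Gaussian sums (Ledoux and Talagrand, 1991) give
$$\mathbb E\|u_I\|^2\le\frac s{n'}\|u\|^2+\frac Cn\,\mathbb E\,\ell(u_I)\le\frac{L^2}{n^2}+\frac Cn\,\mathbb E\,\ell(u_I).$$

Let $\Omega$ be the event $s/2\le|I|\le2s$. For large $s$, Chernoff's bound gives $\mathbb P(\Omega)\ge1/2$ and $\mathbb E[|I|\mathbf 1_{\Omega^c}]\le1$. For nonempty $I$ we also have $1/n\le\ell(u_I)\le|I|/n$. It follows that
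$$\mathbb E\big[\|u_I\|^2\mathbf 1_\Omega\big]\le\frac Cn\,\mathbb E\big[\ell(u_I)\mathbf 1_\Omega\big].$$
Some outcome in $\Omega$ therefore has $\|u_I\|^2\le C\ell(u_I)/n$. By (F1), $\ell(u_I)\ge(s/2)^{1/q}/(Ln)$. For large $n$, we get
$$\|u_I\|^2\le Cs^{-1/q}\ell(u_I)^2\le(\log n)^{-12q}\ell(u_I)^2 .$$
Since $1/n\le\ell(u_I)\le\rho_0$, the claim follows.

*Step 3: summing the curvature.* Extract disjoint blocks $I_1,\dots,I_r$ until fewer than $n^2$ indices remain. The remaining indices contribute at most $1$ to $\sum\|z_i\|^2$. Take $\Psi$ from Lemma 3, and put
$$X_j=\sum_{i\in I_1\cup\dots\cup I_j}\gamma_iz_i.$$
Since $\mathbb E\|X_{j-1}\|\le\rho_0\le1/16$, the event $\|X_{j-1}\|\le1/8$ has probability at least $1/2$. On this event, Proposition 8 bounds the conditional mean of $\Psi(X_j,1)-\Psi(X_{j-1},1)$ below by $\alpha\ell(u_{I_j})^2$. Off the event, the conditional mean is nonnegative by Jensen's inequality. Hence
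$$\frac\alpha2\sum_j\ell(u_{I_j})^2\le\mathbb E\,\Psi(X_r,1)-\Psi(0,1)\le\rho_0 .$$
Each block spans at most $2s$ dimensions, so
$$\sum_i\|z_i\|^2\le1+\omega(2s)^2\sum_j\ell(u_{I_j})^2\le1+\frac{2\rho_0}\alpha\,\omega(2s)^2 .$$
Together with Step 1, this gives $\omega(n)\le C\omega(\max(k,2s))$, which proves (13). $\blacksquare$

### 3.3 Conditional linear rate for fully corrective MDA

The residuals in (5) are mutually orthogonal. For this reason, smoothness is needed only along most members of an orthogonal family, and only down to an exponentially small scale.

**Theorem 9.** *Let $\mathcal B$ be reflexive, with $\Phi^*$ Gâteaux differentiable and $\mu$-strongly convex. Suppose there is $L_0\ge1$ with the following property. Whenever $h_1,\dots,h_T\in\mathcal B^*$ satisfy $\|\sum_tb_th_t\|\le|b|$ for all $b\in\mathbb R^T$, at least half of them satisfy*
$$\Delta(g,sh_t)\le L_0\big(s^2+e^{-T}|s|\big)\qquad\text{for all }\|g\|\le1,\ s\in\mathbb R. \tag{15}$$
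*Then (5) finds an $\varepsilon$-solution within $C\kappa\log(2\kappa/\varepsilon)$ iterations for every $\varepsilon\le 1/2$, where $C$ depends only on $L_0$ and $\mu$.*

**Proof.** Rescale so that $|c|/\kappa\le\|A^*c\|\le|c|$ and $\mathsf v=1$. Then $|y|\ge1/\kappa$ and $\min\psi=-1/2$. Since $c_t$ minimizes $\psi$ along its own ray,
$$\|f_t\|^2=\|A^*c_t\|^2=-2\psi(c_t)\le1.$$
It therefore suffices to reach $|r_t|\le\varepsilon/\kappa$. Suppose that this fails for all $t<T$, where $T\ge\log(L_0\kappa/\varepsilon)$.

The vectors $r_t=\nabla\psi(c_t)$ are mutually orthogonal. So at least half of the vectors $h_t=A^*r_t/|r_t|$ satisfy (15). Call the corresponding indices *good*. For good $t$ and $s\ge0$, convexity gives
$$\psi\Big(c_t-\frac{sr_t}{|r_t|}\Big)\le\psi(c_t)-s|r_t|+\tfrac12\Delta(A^*c_t,sh_t)\le\psi(c_t)-\frac{s|r_t|}2+\frac{L_0s^2}2 .$$
Write $\mathcal E_t=\psi(c_t)-\min\psi$, a nonincreasing sequence. Optimizing over $s$ yields
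$$\mathcal E_t-\mathcal E_{t+1}\ge|r_t|^2/(8L_0)\qquad\text{for good }t. \tag{16}$$

Let $I$ be the set of good indices with $\mathcal E_t\in(E/2,E]$, and suppose it has a least element $t_0$. By (16), $\sum_{t\in I}|r_t|^2\le8L_0E$. Let $c^*$ minimize $\psi$. For $t\ge t_0$,
$$\mathcal E_t\le\langle r_t,c_t-c^*\rangle=\langle r_t,c_{t_0}-c^*\rangle.$$
Bessel's inequality and strong convexity give
$$\frac{E^2}4\sum_{t\in I}|r_t|^{-2}\le|c_{t_0}-c^*|^2\le\frac{2\kappa^2E}\mu .$$
By Cauchy–Schwarz, $|I|\le8\kappa\sqrt{L_0/\mu}$.

Every good index has $\varepsilon^2/(8L_0\kappa^2)<\mathcal E_t\le1/2$. Summing over dyadic values of $E$, we conclude that
$$T\le16\kappa\sqrt{L_0/\mu}\,\log_2(8L_0\kappa^2/\varepsilon^2).\qquad\blacksquare$$

The space $\ell_2(\mathcal B)$ models predictors with many outputs, each taken from $\mathcal B$. It repeats every flat direction arbitrarily often, which leads to an exact criterion.

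**Theorem 10 (Vector-valued spaces).** *The space $\ell_2(\mathcal B)$ has a linear rate if and only if $\frac12\|\cdot\|_{\mathcal B}^2$ is smooth and strongly convex. In that case $\mathcal B$ is Hilbertizable.*

**Proof.** The two properties pass to $\ell_2(\mathcal B)$ and its dual, so Theorem 9 gives sufficiency. They imply Hilbertizability by Kwapień's theorem; see also Kumar et al. (2024).

For necessity, suppose that the squared norm of $E=\mathcal B$ or of $E=\mathcal B^*$ is not strongly convex. Fix $\Lambda\ge16$. A convex function on a line is twice differentiable almost everywhere, and it is strongly convex if this derivative is bounded away from zero. Hence there are $z,h\in E$ with $\|h\|=1$ such that $\chi(t)=\|z+th\|^2$ satisfies $\chi''(0)<1/(32\Lambda)$. By homogeneity we may take $\|z\|\le1/8$. For all small $\rho$, dominated convergence gives
$$\mathbb E\chi(\rho\gamma_1)-\chi(0)\le\rho^2/(64\Lambda). \tag{17}$$

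If $E=\mathcal B^*$, let $Z_1=\operatorname{span}(z,h)$. If $E=\mathcal B$, let $Z_1$ be the quotient by the common kernel of a norming functional of $z$ and one of $h$. In both cases (17) and $\|h\|=1$ remain true in $Z_1$.

Set $Z=\ell_2^m(Z_1)$ and $\Psi(\cdot,r)=(\|\cdot\|^2+r^2)^{1/2}$. This extension occurs in $\ell_2(\mathcal B)$. Let $z_0=(z,\dots,z)/\sqrt m$ and $Uc=(c_jh)_j$. The map $U$ has a left inverse of norm $1$. By (17) and the concavity of the square root, (6) holds for every $m$.

Keep $\rho$ fixed and let $T\to\infty$ in Theorem 5. We obtain
$$\limsup_{\varepsilon\to0}\frac{N_{\ell_2(\mathcal B)}(\varepsilon,\kappa_1)}{\log(1/\varepsilon)}\ge\frac{\sqrt\Lambda}2 .$$
Since $\Lambda$ is arbitrary, there is no linear rate. $\blacksquare$

## 4 Example of a Non-Hilbertizable RKBS with a Linear Rate

Let $\tau_0=1$ and $\tau_{j+1}=\tau_j\exp(2^j\tau_j^4)$. For $g\in\ell_2$, define $Q_0(g)=\|g\|_2^2$ and
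$$Q_j(g)=\min\big\{\tau_j^{-2}\|a\|_{4/3}^2+\|b\|_2^2:\ g=a+b\big\},\qquad j\ge1 .$$
Let $Y$ be the space of sequences for which
$$\|g\|^2:=\sum_{j\ge0}2^jQ_j(g)<\infty,$$
and let $\mathcal B=Y^*$.

Each $Q_j$ with $j\geq1$ is the squared norm of a quotient of $\ell_{4/3}\oplus_2\ell_2$. Strong convexity passes to $\ell_2$-sums, quotients and subspaces. Thus $Y$ is a Banach space on which $\frac12\|\cdot\|^2$ is $\frac13$-strongly convex. In particular, $Y$ is reflexive and $\mathcal B^*=Y$.

The coordinate vectors satisfy $\|e_l\|^2\le1+\sum_{j\ge1}2^j\tau_j^{-2}\le2$. Their span is dense by dominated convergence. So $\mathcal B$ is an RKBS on $\mathbb N$ with bounded kernel sections $K(l,\cdot)=e_l$.

**Theorem 11.** *The space $\mathcal B$ satisfies $d_n(\mathcal B)\ge\frac14\,2^{(\log^*n)/4}$, so it is not Hilbertizable. On every instance with $\kappa(A)\le\kappa$, iteration (5) finds an $\varepsilon$-solution within $C\kappa\log(2\kappa/\varepsilon)$ steps for every $\varepsilon\le1/2$, where $C$ is an absolute constant.*

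We need two estimates. The first shows that large curvature comes only from the low levels $j$.

**Lemma 12.** *Let $J\ge1$ and $\delta=\tau_J/\tau_{J+1}$. For all $g,h\in Y$,*
$$\Delta(g,h)\le2^{J+2}\|h\|_2^2+16\|h\|^2+6\delta\|g\|\|h\|.$$

**Proof.** Let $\Delta_j$ be the second difference of $Q_j$. Adding $\pm h$ to the $\ell_2$ part of an optimal decomposition of $g$ gives $\Delta_j(g,h)\le2\|h\|_2^2$. The levels $j\le J$ therefore contribute at most $2^{J+2}\|h\|_2^2$.

For $j>J$, take a decomposition $h=a+b$ that is optimal for $Q_{j-1}$, and put $\nu=Q_{j-1}(h)^{1/2}$. Then $\|b\|_2\le\nu$ and $Q_j(a)^{1/2}\le\delta\nu$. By the triangle inequality,
$$Q_j(g\pm h)\le Q_j(g\pm b)+2\delta\nu\,Q_j(g)^{1/2}+3\nu^2 .$$
Together with $\Delta_j(g,b)\le2\nu^2$, this gives
$$\Delta_j(g,h)\le8Q_{j-1}(h)+4\delta\,Q_j(g)^{1/2}Q_{j-1}(h)^{1/2}.$$
Multiply by $2^j$, sum over $j>J$, and apply Cauchy–Schwarz. $\blacksquare$

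Since $\delta\to0$ as $J\to\infty$, the lemma shows that $Y$ is uniformly smooth. In particular, $\Phi^*$ is differentiable.

The second estimate shows that the images of an orthonormal family put little mass on the low levels. It uses the following consequence of Hölder's inequality, valid for all $j\ge0$:
$$\|g\|_2^4\le Q_j(g)\big(\tau_j^2\|g\|_4^2+\|g\|_2^2\big). \tag{18}$$

**Lemma 13.** *Suppose that $\|\sum_{t\le T}b_th_t\|\le|b|$ for all $b\in\mathbb R^T$, and that $2^j\tau_j^4\le T$. Then $\sum_t\|h_t\|_2^2\le3\cdot2^{-j}T$.*

**Proof.** Let $g=\sum_t\pm h_t$ with independent uniform signs, and put $S=\mathbb E\|g\|_2^2=\sum_t\|h_t\|_2^2$. We always have $Q_j(g)\le2^{-j}T$.

Coordinate functionals on $Y$ have norm at most $1$, so $\sum_th_t(l)^2\le1$ for each $l$. Therefore
$$\mathbb E\|g\|_4^4\le3\sum_l\Big(\sum_th_t(l)^2\Big)^2\le3S.$$
Taking expectations in (18) gives $S^2\le2^{-j}T(\tau_j^2\sqrt{3S}+S)$. Hence either $S\le3\tau_j^4$ or $S\le2^{1-j}T$. Both imply the claim. $\blacksquare$

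**Proof of Theorem 11.** Let $h_1,\dots,h_T$ be as in Theorem 9. Take the largest $j$ with $2^j\tau_j^4\le T$, and put $J=j+1$. Then $\tau_J/\tau_{J+1}\le e^{-T}$.

By Lemma 13, $\sum_t2^{J+2}\|h_t\|_2^2\le24T$. At least half of the terms are therefore at most $48$. For those indices and $\|g\|\le1$, Lemma 12 gives
$$\Delta(g,sh_t)\le64s^2+6e^{-T}|s|.$$
So Theorem 9 applies with $L_0=64$ and $\mu=1/3$.

For the distance estimate, take the largest $j$ with $\tau_j^4\le n$. By (18), every vector $g=\sum_{l\le n}\pm e_l$ has $Q_j(g)\ge n/2$. The parallelogram law in Euclidean space then gives
$$2^{j-1}n\le\mathbb E\Big\|\sum_{l\le n}\pm e_l\Big\|^2\le d_n(\mathcal B)^2\sum_{l\le n}\|e_l\|^2\le2n\,d_n(\mathcal B)^2 .$$
We have $\log^*\tau_1^4=3$ and $\tau_{i+1}^4\le\exp(\exp(\tau_i^4))$ for $i\ge1$. Hence $\log^*n\le2j+3$, and the stated bound follows. $\blacksquare$

**Remark 14.** Theorems 4 and 11 show that $\log^*n$ is the largest possible order of growth of $\log d_n(\mathcal B)$ for a space with a linear rate. The results count rounds rather than arithmetic operations. The lower bounds concern deterministic algorithms and worst-case linear measurements. They do not cover randomized algorithms, and a particular kernel on a particular input set may be easier.

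## Appendix A. Technical Proofs

### A.1 Radial extensions: Proof of Lemma 3

By duality, it suffices to construct an extension of type (i) for $Z\subset\mathcal B^*$. Fix $D$ and a finite $(1/D)$-net of $\{(z,r):\|z\|+|r|=1\}$.

By Dvoretzky's theorem, $\mathcal B^*$ contains copies of Euclidean spaces of arbitrarily large dimension with distortion at most $1+1/D$. On their Euclidean spheres, consider the Lipschitz functions $d\mapsto\|z+rd\|$, with $(z,r)$ in the net. If the dimension is large enough, Milman's concentration theorem gives a $D$-dimensional subspace on whose sphere all these functions oscillate by at most $1/D$. Both theorems are in Milman and Schechtman (1986).

Choose a point $d_D$ on that sphere. Along a subsequence, the seminorms $(z,r)\mapsto\|z+rd_D\|$ converge locally uniformly to a seminorm $\Psi$. The sphere also contains $-d_D$, so $\Psi$ is even in $r$. Moreover, $\Psi(z,0)=\|z\|$ and $\Psi(0,1)=1$. Hence $\Psi\ge\max(\|z\|,|r|)$, and $\Psi$ is a radial extension.

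Along this subsequence, the maps $(z,d)\mapsto z+d$ embed $Z[D]$ in $\mathcal B^*$ with distortion tending to $1$. Restricting them to any fixed dimension gives (i). $\blacksquare$

### A.2 Complemented Gaussian sections: Proof of Lemma 7

Take $v$ from (F2). Apply (3) to $v$ with $k=\lceil m^{q/2}\rceil$, and put $v_1=v(I-P)$. Then $\ell(v_1)\le L$ and $\|v_1\|\le L^2/\sqrt m$. Let $S=v_1^*u$. For large $m$,
$$|\operatorname{tr}S-1|\le k\|u\|\|v\|\le\tfrac12,\qquad\|S\|_{\mathrm{HS}}\le\|u\|\,\ell(v_1)\le Lm^{-q}.$$

Let $\gamma^{(1)},\dots,\gamma^{(m)}$ be independent standard Gaussian vectors, and define
$$Uc=\sum_jc_j\,u\gamma^{(j)},\qquad Vc=\sum_jc_j\,v_1\gamma^{(j)}.$$
Chevet's inequality (Ledoux and Talagrand, 1991) gives $\mathbb E\|U\|\le\ell(u)+\sqrt m\|u\|\le2$. Likewise, $\mathbb E\|V\|\le2L^2$.

The entries $\langle S\gamma^{(j)},\gamma^{(i)}\rangle$ of $V^*U$ have means $\delta_{ij}\operatorname{tr}S$ and variances at most $2\|S\|_{\mathrm{HS}}^2$. Thus
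$$\mathbb E\|V^*U-(\operatorname{tr}S)I\|_{\mathrm{HS}}^2\le2L^2m^{2-2q}\le 2L^2m^{-2}.$$
For large $m$, each of the following events has probability at least $9/10$:
$$\|U\|\le20,\qquad\|V\|\le20L^2,\qquad\|V^*U-(\operatorname{tr}S)I\|\le\tfrac14.$$
On their intersection, $U^\dagger=(V^*U)^{-1}V^*$ is a left inverse of $U$ of norm at most $80L^2$.

Subtract from $a$ a subgradient at $0$. This changes none of the expectations in the statement. It makes $a$ nonnegative, $2$-Lipschitz and nondecreasing along rays from $0$. For fixed $G$, the random vector $UG$ has the law of $|G|\,u\gamma$. Since $\mathbb P(|G|>2)\le e^{-m/2}$,
$$\mathbb E_U\mathbb E_G\,a(\tfrac\rho2UG)\le\mathbb Ea(\rho u\gamma)+\rho\,\mathbb E\big[|G|\mathbf 1_{|G|>2}\big]\le\mathbb Ea(\rho u\gam ma)+\rho e^{-m/4}.$$
By Markov's inequality, the required bound holds with probability at least $9/10$. Some outcome satisfies all four conditions. $\blacksquare$
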